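\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\capa}{Cap}

\begin{document}
\title{Every Efficiently Computable Real Number $x\ge 2$\\ Is the Index Coding Rate of a Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard bounds on the optimal broadcast rate of an index coding problem, from fractional clique covers to recursive local partial clique covers, are values of linear programs and hence rational. We ask which numbers the optimal rate itself can be. It is always $1$ or at least $2$. We prove that there is no other restriction among efficiently computable numbers. If a real number $x\ge2$ can be approximated within $2^{-k}$ in time $2^{o(k)}$, then some finite directed side information graph has optimal broadcast rate exactly $x$. The lower bound holds for all codes, linear or not, and vector linear codes over any finite field approach it.

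In particular $\pi$, $e$ and every real algebraic number $x\ge 2$ are broadcast rates. It follows that no linear or semidefinite program with algebraic data, of any size, gives the broadcast rate of every directed graph.
\end{abstract}

\section{Introduction}

In index coding \cite{BK,BBJK}, a sender holds one message for each vertex of a directed graph $\cG$. The user at a vertex wants the message of that vertex and already has the messages of its out-neighbors. The sender makes one broadcast, from which every user must decode. The optimal broadcast rate $\beta(\cG)$ is the infimum of the ratio between the length of the broadcast and the length of a message.

Much of the literature tries to describe $\beta(\cG)$ by a linear program. Covers by cliques and partial cliques \cite{BK}, local colorings \cite{SDL} and local time sharing \cite{AK} all give upper bounds of this form. Agarwal and Mazumdar \cite{AM} merged these ideas into the local partial clique cover and its recursive version (see also \cite{AFM}). Shannon's inequalities give lower bounds of the same form \cite{BKL}, and polyhedral bounds settle every instance with at most five messages \cite{ABKSW}. The fractional scheme of \cite{AM} is built from a rational optimal solution, whose denominator says into how many pieces a message is split. This raises a basic question: what kind of number is the rate that these programs approximate?

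We show that it can be any number $x\ge2$ that is computable in subexponential time. For example, there is a finite directed graph whose optimal broadcast rate is $\pi$. The graph has no weights, all messages have the same length, and each message is wanted by one user.

The proof has three steps. A program for the digits of a number $y$ is first turned into an information inequality whose sharp constant is $y$. An odd cycle then scales down the effect of $y$ until no code can profit from violating the hypotheses of that inequality. This gives a graph of rate $N+y$, where $N$ is a large integer. Finally, a system of arcs on a circle applies a fractional linear map to the rate, which removes $N$.

Section~\ref{sec:prelim} gives the definitions, earlier work and main theorems, and Section~\ref{sec:further} draws two consequences. Sections~\ref{sec:ineq}, \ref{sec:graph} and \ref{sec:circle} carry out the three steps. A counting lemma is proved in the Appendix.

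\section{Preliminaries and main result}\label{sec:prelim}

\subsection{Notations}
\begin{itemize}
\item Graphs are finite, directed and loopless. The out-neighborhood of $v$ is $N(v)$, and its \emph{interference set} is $\Int(v)=V\setminus(N(v)\cup\{v\})$.
\item Random variables take finitely many values, and $X_S=(X_i)_{i\in S}$. The complement of $S$ is $\overline S$.
\item The \emph{total correlation} of $U_1,\dots,U_p$ is $\sum_iH(U_i)-H(U_1,\dots,U_p)$. It does not increase when variables are grouped, or replaced by functions of themselves.
\item Constants in $O(\cdot)$ are absolute, except in Section~\ref{sec:circle}, where they may depend on $x$.
\end{itemize}

\begin{definition}
An \emph{index code} for $\cG$ over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, is a map $\phi:\Sigma^V\to\Gamma$ such that, for each $v$, the message $M_v$ is a function of $\phi(M)$ and $M_{N(v)}$. Its rate is $\log|\Gamma|/\log|\Sigma|$. The infimum of all rates is $\beta(\cG)$. For a finite field $\F$, the infimum over linear $\phi$ with $\Sigma=\F^\ell$, $\ell\geq1$, is $\beta_\F(\cG)$. We say that $\cG$ \emph{realizes} $x$ if $\beta(\cG)=\beta_\F(\cG)=x$ for every finite field $\F$.
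\end{definition}

\begin{definition}
A real number is \emph{efficiently computable} if some algorithm, given $k$, finds a rational number within $2^{-k}$ of it in time $2^{o(k)}$.
\end{definition}

\subsection{Prior work}

A linear index code with $\Sigma=\F^\ell$ and length $D$ amounts to a choice of $\ell$-dimensional subspaces $V_v\subseteq\F^D$ that satisfy the interference alignment condition \cite{MCJ}
\begin{equation}\label{eq:align}
V_v\cap\sum_{u\in\Int(v)}V_u=0\qquad\text{for all }v.
\end{equation}
Rational rates are already understood.

\begin{theorem}[Maleki, Cadambe and Jafar \cite{MCJ}]\label{thm:rational}
Let $a\ge2b$ be positive integers. Place $a$ users on a cycle, each knowing the $b-1$ nearest messages on either side. This graph realizes $a/b$.
\end{theorem}

Here the upper bound is the fractional cover by cliques of $b$ consecutive vertices, which works over any field. Cycles and their complements were treated earlier in \cite{BKL}.

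We will use storage codes \cite{Maz}, in a weighted form. An \emph{instance} $\cI$ is a finite set of messages with a list of \emph{demands} $i\leftarrow S$, where $i\notin S$. Let $r=(r_i)$ be nonnegative \emph{sizes}. A \emph{storage code at scale} $q>1$ is a nonempty set $\mathcal S\subseteq\prod_i\Sigma_i$, with $|\Sigma_i|\le q^{r_i}$, on which coordinate $i$ is a function of the coordinates in $S$ for every demand $i\leftarrow S$. Let $\capa(\cI,r)$ be the supremum of $\log_q|\mathcal S|$. It is monotone and positively homogeneous in $r$.

A graph is the instance with demands $v\leftarrow N(v)$ and unit sizes. The known duality \cite{AHLSW,Maz} is
\begin{equation}\label{eq:dual}
\beta(\cG)=|V|-\capa(\cG).
\end{equation}
Indeed, the fibers of an index code are storage codes, and random translates of a storage code cover $\Sigma^V$ with logarithmic overhead. If a storage code is a $D$-dimensional subspace of $(\F^\ell)^V$, the quotient map is a linear index code of rate $|V|-D/\ell$.

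A storage code on a disjoint union projects to a storage code on the first part, and its fibers are storage codes on the second. Hence if two graphs realize $x$ and $x'$, their disjoint union realizes $x+x'$ (compare \cite{BKL}). An isolated vertex realizes $1$.

The closure of the entropy region is not polyhedral \cite{Matus}, and membership in it is undecidable \cite{Yashfe}. The work closest to ours is by Chen \cite{Chen}, who proved that validity of a linear information inequality is undecidable, and so is the question whether $\beta(\cG)<K$ for a given integer $K$. These results do not say which values $\beta$ takes.

Section~\ref{sec:ineq} uses the method of \cite{Chen}: two sites are copied alternately along a path, a tape is read through complementary projections, masks move it between columns, and errors are discounted geometrically. A companion paper is described in \cite{Chen} as using this method to prescribe exact linear images, so Proposition~\ref{prop:ineq} below may overlap with it. We prove in full the quantitative form that we need. Our main contribution is to obtain prescribed values of the broadcast rate itself.

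For noisy networks there is a result of a similar kind: the capacities of Gaussian relay networks are exactly the nonnegative lower semicomputable reals \cite{Gauss}. In index coding the channel is noiseless and the graph is the only datum.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Every efficiently computable real number $x\ge2$ is realized by a finite directed graph.
\end{theorem}

The range cannot be enlarged. A complete graph has rate $1$. Any other graph contains two vertices that induce an acyclic subgraph, so its rate is at least $2$ \cite{BBJK}.

Theorem~\ref{thm:main} is deduced from a version that prescribes the fractional part of the rate and bounds the integer part.

\begin{theorem}\label{thm:mod}
There is an absolute constant $c$ with the following property. Suppose that a one-tape Turing machine with $s$ states, over a fixed alphabet, halts on each unary input $k\ge0$ within $\tau_k$ steps, where $\tau_k\ge k+1$, and outputs $d_k\in\{0,\dots,8\}$. Suppose that
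\[
\Theta:=\sum_{k\ge0}\tau_k^2\,2^{-k}<\infty,\qquad y:=\sum_{k\ge0}d_k4^{-k-1}\le1 .
\]
Then for every integer $N\ge(2s\Theta)^c$, some finite directed graph realizes $N+y$.
\end{theorem}

\subsubsection*{Examples} The numbers $1+\sqrt2$, $\log_25$, $e$ and $\pi$ are computable in polynomial time, as is every real algebraic number. So each of these four numbers, and every algebraic $x\ge2$, is a broadcast rate.

\smallskip
\noindent\emph{Remark (Scope).} Some computability hypothesis is necessary, since enumerating all codes approximates $\beta(\cG)$ from above. We do not determine whether every number $x\ge2$ that is approximable from above is a rate. We also make no claim about undirected graphs.

\section{Further results: convex programs and networks}\label{sec:further}

\begin{corollary}
Assign to each directed graph, in any manner, a finite linear or semidefinite program with real algebraic data. Then for some graph the value of the program differs from the optimal broadcast rate.
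\end{corollary}
\begin{proof}
By the Tarski--Seidenberg theorem, a finite value of such a program is algebraic. Take a graph that realizes $\pi$.
\end{proof}

The \emph{coding capacity} of a network is the supremum of $k/n$ over solutions in which messages have $k$ symbols and edges carry $n$ symbols. Its analogue for routing is always rational \cite{CDFZ}.

\begin{corollary}
Every efficiently computable $\gamma\in(0,1/2]$ is the coding capacity of a finite acyclic multiple-unicast network.
\end{corollary}
\begin{proof}
Let $\cG$ realize $1/\gamma$. Take a source and a receiver for each vertex, and one bottleneck edge. Join all sources to its tail, its head to all receivers, and source $u$ to receiver $v$ whenever $u\in N(v)$. A $(k,n)$ solution gives an index code of rate $n/k$. Conversely, a linear index code with messages of $k$ symbols and length $n\ge k$ gives a $(k,n)$ solution.
\end{proof}

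\section{An information inequality with constant $y$}\label{sec:ineq}

In this section and the next, fix a machine as in Theorem~\ref{thm:mod}.

\subsection{The number $y$ as a sum over paths}

Let $\Lambda$ be a finite alphabet in which some letters are marked \emph{first} and some are marked \emph{last}. Let $\cC$ be a set of nonempty words over $\Lambda$. In each word, the letter in position $1$ is the only one marked first, and the final letter is the only one marked last. Put $w_j=\Box$ if $j<1$ or $j>|w|$.

\begin{definition}\label{def:system}
A \emph{local system} consists of $\cC$, two distinct one-letter words $\iota,\alpha\in\cC$, and injective partial maps $F_0,\dots,F_8:\cC\to\cC\setminus\{\iota\}$ such that, for each $i$:
\begin{enumerate}
\item[(a)] whether $F_i(w)$ is defined depends only on $w_1$;
\item[(b)] $F_i$ changes lengths by at most one, and there is a function $f_i$ with $F_i(w)_j=f_i(w_{j-1},w_j,w_{j+1})$ for $1\le j\le|F_i(w)|$.
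\end{enumerate}
\end{definition}

Draw an arc from $w$ to $F_i(w)$ for each $i$ where it is defined, and give a path with $n$ arcs the weight $2^{-n}$. Let $g(w)$ be the total weight of the paths from $\iota$ to $w$, and $h(w)$ that of the paths from $w$ to $\alpha$.

\begin{lemma}\label{lem:system}
There is a local system with $|\Lambda|=O(s)$, $g(\alpha)=y$ and $\sum_{w\in\cC}|w|\,(g(w)+h(w))=O(\Theta)$.
\end{lemma}
\begin{proof}
Words are configurations of a one-tape machine whose tape is finite and can grow or shrink at its right end. The scanned letter carries the state, and one track holds a unary counter. For each $k\geq0$ there are four configurations $\mathsf P_k,\mathsf Q_k,\mathsf D_k,\mathsf D'_k$, distinguished by their states. Each has length $k+1$, counter $k$, an otherwise empty tape, and the head on the first cell. The state of $\mathsf Q_k$ also records $d_k$. Put $\iota=\mathsf P_0$ and $\alpha=\mathsf D_0$.

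There are three deterministic routines, with disjoint sets of states.
\begin{itemize}
\item The first increments the counter from $k$ and ends in $\mathsf P_{k+1}$.
\item The second runs the given machine on the counter $k$, erases its work and ends in $\mathsf Q_k$.
\item The third leads from $\mathsf D_k$, for $k\ge1$, to $\mathsf D'_{k-1}$.
\end{itemize}
Each run passes through $O(\tau_k)$ words of length $O(\tau_k)$. Every step of a routine is performed by both $F_0$ and $F_1$, so it has total weight $1$. The remaining arcs only change the state:
\begin{itemize}
\item $F_0(\mathsf P_k)$ starts the first routine, and $F_1(\mathsf P_k)$ starts the second;
\item $F_i(\mathsf Q_k)=\mathsf D_k$ for $1\le i\le d_k$, and $F_0(\mathsf D'_k)=\mathsf D_k$.
\end{itemize}
Let $\cC$ consist of all the words mentioned. Conditions (a) and (b) hold; note that $\mathsf D_0$ is recognized by its first letter, which is also marked last. A terminating deterministic run repeats no word, and runs with different results cannot meet. So each $F_i$ is injective.

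We have $g(\mathsf P_k)=h(\mathsf D_k)=2^{-k}$. The paths from $\iota$ to $\alpha$ through $\mathsf Q_k$ have total weight $2^{-k-1}\cdot(d_k/2)\cdot2^{-k}$, so $g(\alpha)=y$. Likewise $g(\mathsf D_k)=h(\mathsf P_k)=2^k\sum_{j\ge k}d_j4^{-j-1}=O(2^{-k})$. Thus $g$ and $h$ are $O(2^{-k})$ along the three runs that start with counter $k$, which gives the last assertion.
\end{proof}

\subsection{A linear model}

Fix a finite field $\F$ and an integer $T\ge1$, and put $t=2^T$. Let $g_T(w)$ be the weight of the paths from $\iota$ to $w$ with at most $T$ arcs. For each $w$ take $t\,g_T(w)$ \emph{tapes} that spell $w$, and let $\Omega$ be the set of all their cells. By Lemma~\ref{lem:system}, $|\Omega|=O(\Theta t)$. A cell $z$ has a letter $\lambda(z)$ and neighbors $z^-,z^+$ on its tape. A missing neighbor has the letter $\Box$.

Take eleven copies of $\Omega$, called \emph{columns}. Columns $0,\dots,8$ are sources and columns $9,10$ are targets. For $w\ne\iota$,
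\[
\sum_ig_T(F_i^{-1}w)=2g_{T+1}(w)\ge2g_T(w),
\]
where undefined terms are omitted. So we can give each target tape that spells a word $w\ne\iota$ its own \emph{parent}, which is a tape in some source column $i$ that spells $F_i^{-1}w$. Call a tape in source column $i$ \emph{unused} if its word is in the domain of $F_i$ but it is not a parent. Since $\sum_wg(w)<\infty$, the number of unused tapes is
\begin{equation}\label{eq:unused}
2t\sum_w\bigl(g_{T+1}(w)-g_T(w)\bigr)=o(t)\qquad(T\to\infty).
\end{equation}
Let $z$ be a cell of a target tape that has a parent. It is \emph{old} if the parent has a cell in the same position, which we denote by $\hat z$. Otherwise it is \emph{new}. If $z$ is new, then $z^-$ is old and corresponds to the last cell of the parent.

A \emph{site} is a tuple of independent uniform vectors $X^0,\dots,X^{10}\in\F^\Omega$, one per column. Write $Y=(X^9,X^{10})$. The \emph{site variables} are the following, where $a,a'\in\Lambda\cup\{\Box\}$.
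\begin{itemize}
\item The vectors $X^i$ and their differences $X^{i'}-X^i$.
\item $X^i[a]$, the restriction of $X^i$ to the cells with $\lambda(z)\ne a$. In particular $X^i[\Box]$ is all of $X^i$.
\item $X^i[a',\underline a]$, the restriction to the cells with $(\lambda(z^-),\lambda(z))\ne(a',a)$.
\item $X^i[\underline a,a']$, the restriction to the cells with $(\lambda(z),\lambda(z^+))\ne(a,a')$.
\item The mask $R$. For each old cell $z$ with parent in column $i$, it has the entry $R(z)=Y(z)-X^i(\hat z)$. For the cell $z$ of each target tape $\iota$, it has the entry $R(z)=Y(z)$.
\item $E$ and $W$, the restrictions of $X^0$ to the tapes $\iota$ and to the tapes $\alpha$. They consist of $t$ and $t\,g_T(\alpha)$ symbols.
\end{itemize}
An ordered pair of sites $(\tilde X,X)$ also has \emph{edge variables}. These are the vectors $K^i$, with entries
\[
K^i(z)=X^i(z)-\tilde X^i(z^-)\qquad(z\text{ not a first cell}),
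\]
and the restriction $R'$ of $(K^9,K^{10})$ to the new cells.

The \emph{model} consists of two independent sites, called even and odd, with their site variables and with the edge variables of both orders. The set $\cV$ of the names of these variables has size $O(s^2)$ and does not depend on $T$ or $\F$.

A \emph{block} is a single name, or the set of all site variables of one site. A \emph{statement} is a triple $(P,P',S)$ of subsets of $\cV$, each a union of at most $50$ blocks. It is \emph{true} if, over every $\F$, the model has $I(P;P'\mid S)=o(t)$ as $T\to\infty$. Since $H(P\mid S)=I(P;P\mid S)$, statements include functional dependences. There are $(2s)^{O(1)}$ statements.

\subsection{The inequality}

\begin{proposition}\label{prop:ineq}
There is $\kappa=O(\Theta)$ with the following property. Take arbitrary jointly distributed random variables indexed by $\cV$, and let $\varepsilon$ be the largest value of $I(P;P'\mid S)$ over all true statements. Then the variables $E,W$ of the odd site satisfy
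\[
H(W)\ge y\,H(E)-\kappa\,\varepsilon .
\]
\end{proposition}

\begin{proof}
We use repeated conditional copying \cite{ZY}. Consider sites $0,1,2,\dots$, each having the parity of its index. Build copies $\omega_1,\omega_2,\dots$ of the given random vector, where $\omega_j$ contains sites $j-1$ and $j$. The copy $\omega_{j+1}$ shares the site variables of site $j$ with $\omega_j$, and given these it is independent of $\omega_1,\dots,\omega_j$. A subscript $j$ denotes a variable of site $j$, or an edge variable of the pair $(j-1,j)$. Each true statement holds within $\varepsilon$ in each $\omega_j$.

When working on sites $0,\dots,n$, we say that $U$ \emph{determines} $U'$ if $U'$ is obtained from $U$ by $O(n)$ true functional dependences, each within one $\omega_j$. Then $H(U'\mid U)=O(n\varepsilon)$. We verify each dependence in the model, cell by cell.

\emph{Step 0: independence.} For each $j\le n$ choose $O(1)$ variables with subscript $j$. Suppose that in the model these are mutually independent and, if $j\geq1$, jointly independent of site $j-1$. Then all the chosen variables have total correlation $O(n\varepsilon)$. To see this, order them by $j$. The total correlation is the sum of the mutual informations between each variable and its predecessors. By the Markov property, such a term can only increase if the predecessors with smaller subscript are replaced by site $j-1$. It is then at most $\varepsilon$.

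Now divide chosen variables into disjoint groups $\mathbf U_1,\dots,\mathbf U_p,Z$ with $p\le 9$. Let $U_i$ belong to $\mathbf U_i$, and let $\mathbf U_i$ determine $O_i$. The pairs $(U_i,O_i)$ and $Z$ again have total correlation $O(n\varepsilon)$. Since $H(O_1,\dots,O_p,Z)\le\sum_iH(O_i)+H(Z)$, we get
\begin{equation}\label{eq:add}
\sum_iH(U_i\mid O_i)\le H(U_1,\dots,U_p\mid O_1,\dots,O_p,Z)+O(n\varepsilon).
\end{equation}

For $w\in\cC$ define
\[
O^i(w)=\Bigl(\bigl(X^i_j[w_j]\bigr)_{1\le j\le|w|},\ \bigl(K^i_j\bigr)_{2\le j\le|w|}\Bigr),\qquad m^i(w)=H\bigl(X^i_1\mid O^i(w)\bigr).
\]
In the model, $m^i(w)$ counts the tapes that spell $w$.

\emph{Step 1: the columns agree.} Let $i\ne i'$, $n=|w|$ and $Z=((X^{i'}-X^i)_j)_{1\le j\le n}$. By \eqref{eq:add} with $p=1$,
\[
m^i(w)\le H(X_1^i\mid O^i(w),Z)+O(n\varepsilon).
\]
The pair $(O^i(w),Z)$ determines $O^{i'}(w)$, and $(X_1^{i'},Z)$ determines $X_1^i$. Hence
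\begin{equation}\label{eq:equal}
m^i(w)\le m^{i'}(w)+O(|w|\varepsilon).
\end{equation}

\emph{Step 2: sources pass to targets.} Let $w\ne\iota$ and $n=|w|+1$. Let $J$ be the set of $i$ for which $u^i=F_i^{-1}w$ exists. For the other source columns let $u^i$ be the empty word. All $u^i$ have length at most $n$. Let $Z$ consist of
\begin{itemize}
\item the $X^i_j$ with $0\le i\le8$, $0\le j\le n$ and $j\notin\{1,\dots,|u^i|\}$;
\item the masks $R_0,\dots,R_n$ and $R'_1,\dots,R'_n$.
\end{itemize}
Put $\cO=((O^i(u^i))_{i\in J},Z)$. In the model, once site $j-1$ is fixed, $(X^0_j,\dots,X^8_j,R_j,R'_j)$ is an affine bijection of site $j$. So Step 0 applies, with the groups $(X^i_j)_{1\le j\le|u^i|}$ and $Z$, and gives
\begin{equation}\label{eq:sum}
\sum_{i\in J}m^i(u^i)\le H\bigl((X_1^i)_{i\in J}\mid\cO\bigr)+O(n\varepsilon).
\end{equation}
We now make four deductions. In each, $i$ is a source column and $u=u^i$.

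(i) \emph{$\cO$ determines $X^i_j[u_j]$ for $0\le j\le n$ and $K^i_j$ for $1\le j\le n$.} The only cases to check are $K_1^i$ and $K^i_{|u|+1}$ for nonempty $u$. The first uses site $1$ only on cells that are not first, and these are covered by $X_1^i[u_1]$. The second uses site $|u|$ only on cells that are not last, and these are covered by $X^i_{|u|}[u_{|u|}]$. In both cases column $i$ of the other site belongs to $Z$.

(ii) \emph{$\cO$ determines $X^i_j[u_{j-1},\underline{u_j}]$ and $X^i_j[\underline{u_j},u_{j+1}]$ for $1\le j\le|w|$.} By (i) it suffices to treat cells $z$ with $\lambda(z)=u_j$. Suppose that $\lambda(z^-)\ne u_{j-1}$. Then $u_j$ is not marked first, since otherwise both sides would be $\Box$. So $z^-$ exists, and $X^i_j(z)=K^i_j(z)+X^i_{j-1}(z^-)$ is given by $K_j^i$ and $X^i_{j-1}[u_{j-1}]$. The right neighbor is handled in the same way, using $K^i_{j+1}$ and $X^i_{j+1}[u_{j+1}]$.

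(iii) \emph{$\cO$ determines $O^9(w)$ and $O^{10}(w)$.} Let $z$ be a target cell, and let $i$ be the column of its parent, if it has one. The entry of $(K^9_j,K^{10}_j)$ at $z$ is $R'_j(z)$ if $z$ is new. If $z$ is old and not a first cell, that entry is $R_j(z)-R_{j-1}(z^-)+K^i_j(\hat z)$. It remains to find $Y_j(z)$ when $1\le j\le |w|$ and $\lambda(z)\ne w_j$.
\begin{itemize}
\item If $z$ lies on a tape $\iota$, then $Y_j(z)=R_j(z)$.
\item If $z$ is old, then by (b) the three letters centered at $\hat z$ differ from $(u_{j-1},u_j,u_{j+1})$. So (ii) gives $X_j^i(\hat z)$, and $Y_j(z)=R_j(z)+X_j^i(\hat z)$.
\item If $z$ is new, let $e$ be the last cell of the parent. Then $\lambda(e)\ne u_{j-1}$, since otherwise $u$ would end at position $j-1$ and we would have $w_j=f_i(\lambda(e),\Box,\Box)=\lambda(z)$. So (i) gives $X^i_{j-1}(e)$, and $Y_j(z)=R'_j(z)+R_{j-1}(z^-)+X^i_{j-1}(e)$.
\end{itemize}
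Each dependence used here has at most $30$ arguments, all in $\omega_j$.

(iv) \emph{$\cO$ and $Y_1$ determine $X^i_1$ for $i\in J$.} By (a), the cells not covered by $X^i_1[u_1]$ are first cells of tapes whose words lie in the domain of $F_i$. Unless its tape is unused, such a cell is read from $Y_1$ and $R_1$. By \eqref{eq:unused}, the dependence is a true statement.

By (iv) and then (iii), the right side of \eqref{eq:sum} is at most
\[
H(Y_1\mid\cO)+O(n\varepsilon)\le m^9(w)+m^{10}(w)+O(n\varepsilon).
\]
Write $m=m^0$. With \eqref{eq:equal} we obtain, for an absolute constant $C$,
\begin{equation}\label{eq:rec}
m(w)\ge\frac12\sum_im(F_i^{-1}w)-C|w|\varepsilon\qquad(w\ne\iota).
\end{equation}

\emph{Step 3: summing over paths.} Start from $m(\alpha)$ and substitute \eqref{eq:rec} for $T$ rounds, leaving the terms $m(\iota)$ as they are. Discard the other remaining values of $m$, which are nonnegative. The error term of a word $w$ receives total weight at most $h(w)$, so
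\[
m(\alpha)\ge g_T(\alpha)\,m(\iota)-C\varepsilon\sum_w|w|\,h(w).
\]
Letting $T\to\infty$ and using Lemma~\ref{lem:system} gives $m(\alpha)\ge y\,m(\iota)-O(\Theta\varepsilon)$.

In the model, $E$ is a function of $X^0$ and is independent of $X^0[\iota]$. Thus $m(\iota)\ge H(E)-2\varepsilon$. Also $X^0$ is a function of $X^0[\alpha]$ and $W$. Thus $m(\alpha)\le H(W)+\varepsilon$, and the proposition follows.
\end{proof}

\section{From the inequality to a graph (proof of Theorem~\ref{thm:mod})}\label{sec:graph}

A code may accept a defect $\varepsilon$ in order to lower $H(W)$ by as much as $\kappa\varepsilon$. We make this unprofitable by building an instance that charges in full for the defect, and only $H(W)/L$ for $W$, where $L$ is large.

\subsection{The instance}

Choose an integer $\sigma=O(\Theta)$ with $22|\Omega|\le\sigma t$ for all $T$, and put $L=\lceil\kappa\rceil+2$. The instance $\cI$ has the following \emph{core} messages:
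\begin{itemize}
\item a master message $M$ of size $2\sigma$, and a message $E'$ of size $2\sigma-1$;
\item a message of size $\sigma$ for each name in $\cV$, where $E$ and $W$ refer to the odd site;
\item two messages $U,U'$ of size $\sigma$ for each true statement.
\end{itemize}
The demands are $i\leftarrow\{M\}$ for each core message $i\ne M$, the demand $M\leftarrow\{E,E'\}$, and, for each true statement $(P,P',S)$ with its pair $U,U'$,
\[
M\leftarrow\{U,U'\},\qquad i\leftarrow\{U'\}\ \ (i\in P'\cup S),\qquad i\leftarrow\{U\}\cup S\ \ (i\in P\setminus S).
\]
Finally, add messages $C_1,\dots,C_{2L}$ of size $1$ and put $C_0=W$. With indices modulo $2L+1$, add the demands
\[
C_j\leftarrow\{C_i: i\ne j-1,j,j+1\}\qquad(0\le j\le2L).
\]
Let $r$ be the vector of sizes, and put $\Phi=2\sigma+2L-2-y/L$. We show that $\capa(\cI,r)=\Phi$, and that linear codes approach this value.

\subsection{Converse}

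Take the uniform distribution on a storage code at scale $q$, and measure entropy in base $q$. Write $H(M)=2\sigma-\delta$, so that $\delta\ge0$. The demand $M\leftarrow\{E,E'\}$ gives $H(E)\ge1-\delta$. For each true statement,
\[
I(P;P'\mid S)\le I(U;P'\mid S)\le I(U;P',S)\le I(U;U')\le2\sigma-H(M)=\delta .
\]
Proposition~\ref{prop:ineq} and $y\le1$ now give
\begin{equation}\label{eq:W}
H(W)\ge y-(\kappa+1)\delta .
\end{equation}

Next we use a weighted form of the bound for complements of odd cycles \cite{BKL}. For $A\subseteq\{0,\dots,2L\}$ let
\[
\varphi(A)=\sum_{j\in A}H(C_j)-H(C_A\mid C_{\overline A}).
\]
This function is submodular and $\varphi(\emptyset)=0$. Adding $j$ to $A$ increases it by $H(C_j)-H(C_j\mid C_{\overline{A\cup\{j\}}})\ge0$. By the demands, the increase equals $H(C_j)$ when $A\subseteq\{j-1,j+1\}$. Let $\Delta=\varphi(\{0,\dots,2L\})$. Then
\[
L\Delta-\sum_{j\text{ odd}}H(C_j)\ge\sum_{i=1}^L\varphi(\{2i-2,2i\})\ge\varphi(\{0,2L\})+\sum_{i=1}^{L-1}\varphi(\{2i\})=\sum_{j\text{ even}}H(C_j).
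\]
The middle step uses submodularity and monotonicity, and the last step uses that $0$ and $2L$ are adjacent. Since $\Delta=\sum_jH(C_j)-H(C_0,\dots,C_{2L})$, we get
\[
H(C_0,\dots,C_{2L})\le(1-1/L)\bigl(2L+H(W)\bigr).
\]
Hence $H(C_1,\dots,C_{2L}\mid W)\le2L-2-H(W)/L$. All core messages are functions of $M$. By \eqref{eq:W}, the total entropy is therefore at most
\[
2\sigma-\delta+2L-2-\frac{y-(\kappa+1)\delta}{L}\le\Phi .
\]

\subsection{Code construction}

Let $M$ range over $\F^{2\sigma t}$, and let its first $22|\Omega|$ coordinates be the two sites of the model. We identify a set of messages with the space of linear forms in $M$ that it spans, and pad messages with zeros where needed. Let $E'$ be a complement of $E$.

For a true statement put $B=(P+S)\cap(P'+S)$. Then $\dim B-\dim S=I(P;P'\mid S)=o(t)$. A complement of $B$ in $P+S$ meets $P'+S$ trivially, and both spaces have dimension at most $\sigma t$. Extend them to complementary spaces $U$ and $U'$ of dimension $\sigma t$ each. Then $P\subseteq U+B$ and $P'+S\subseteq U'$. Now restrict $M$ by requiring the forms in a complement of $S$ in $B$ to vanish, for every true statement. This costs $o(t)$ dimensions, and all core demands then hold exactly.

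Take $L$ independent copies of this code, and put $\ell=Lt$ and $\nu=t\,g_T(\alpha)$. Apart from padding, $W$ has $L\nu\le\ell$ symbols. Let $C_1,\dots,C_{2L}\in\F^\ell$, and write the $L(2\ell+\nu)$ symbols of $C_0,\dots,C_{2L}$ in order around a circle. For each residue class of positions modulo $2\ell+\nu$, require its symbols to sum to zero. Two adjacent messages fill at most $2\ell$ consecutive positions, so no class meets them twice. Hence each symbol of $C_j$ is determined by messages other than $C_{j-1},C_j,C_{j+1}$.

We have obtained a linear storage code in $\prod_i\F^{r_i\ell}$. Since $\nu/\ell\to y/L$, its dimension is at least
\[
2\sigma\ell-o(\ell)+2L\ell-(2\ell+\nu)=(\Phi-o(1))\,\ell .
\]

\subsection{One user per message}

We now remove the repeated demands and the sizes. (A reduction from groupcast to unicast instances was given in \cite{MCJ}.) The following lemma, a form of random binning, is proved in the Appendix.

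\begin{lemma}\label{lem:bin}
Let $\cI$ be any instance with positive integer sizes $r$, and let $q\ge2$ be an integer. Let $X_i$ take values in a set of size $q^{r_i}$, let $Z$ be a further random variable, and suppose that all joint probabilities are rational. Measure entropy in base $q$. If $\theta_i\in[0,r_i]$ and $H(X_i\mid X_S,Z)\le\theta_i$ for every demand $i\leftarrow S$, then
\[
H(X\mid Z)-\sum_i\theta_i\le\capa(\cI,r-\theta).
\]
\end{lemma}

Let message $i$ of our instance have the demands $i\leftarrow S_1,\dots,i\leftarrow S_{n_i}$, where $n_i\ge1$. Add messages $p_{i,1},\dots,p_{i,n_i}$ of size $r_i$, and replace these demands by
\[
i\leftarrow\{p_{i,1},\dots,p_{i,n_i}\},\qquad p_{i,j}\leftarrow S_j\cup\{p_{i,j'}:j'\ne j\}.
\]
Every message now has exactly one demand. Split each message into as many vertices as its size, and let each of them know all vertices of the messages in that demand. Call the resulting graph $\cG_0$, and put $D=\sum_i(n_i-1)r_i$.

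A linear storage code for $\cI$ extends to $\cG_0$ by letting the $p_{i,j}$ be arbitrary vectors whose sum over $j$ is message $i$. This adds $D\ell$ dimensions.

Conversely, take the uniform distribution on a storage code for $\cG_0$. We may assume that its scale is an integer. Let $X$ denote the original messages and put $p_i=(p_{i,j})_j$. For each $j$,
\[
H(p_i\mid X)\le H(p_i\mid X_i,X_{S_j})=H(p_i\mid X_{S_j})-H(X_i\mid X_{S_j})\le(n_i-1)r_i-H(X_i\mid X_{S_j}).
\]
With $\theta_i=\max_jH(X_i\mid X_{S_j})$, the total entropy is at most $H(X)-\sum_i\theta_i+D$. By Lemma~\ref{lem:bin} and monotonicity, this is at most $\Phi+D$.

By \eqref{eq:dual}, $\cG_0$ realizes $|V(\cG_0)|-D-\Phi=N_0+y/L$, where $N_0$ is an integer with $N_0\le|V(\cG_0)|\le(2s\Theta)^{O(1)}$. The disjoint union of $L$ copies of $\cG_0$ realizes $LN_0+y$. Adding isolated vertices gives $N+y$ for every $N\ge LN_0$. This proves Theorem~\ref{thm:mod}.\hfill$\square$

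\section{Removing the integer part (proof of Theorem~\ref{thm:main})}\label{sec:circle}

Theorem~\ref{thm:rational} covers rational $x$. Since we can add isolated vertices, we may assume that $x$ is irrational and $2<x<3$.

\subsection{An auxiliary graph of large rate}

The continued fraction of $x$ gives positive integers $a,b$, with $b$ arbitrarily large, such that $0<a-bx<1/b$. Put
\[
\rho=a-bx,\qquad \mu=\frac{x-2}{\rho}>(x-2)b .
\]
We claim that some graph realizes $\mu$ if $b$ is large enough.

Let $y=\mu-\lfloor\mu\rfloor$. From an approximation of $4^ky$ within $1/2$ we can compute an integer $e_k$ with $0\le4^ky-e_k\le2$. Put $z_0=0$, $z_{k+1}=\max(4z_k,e_{k+1})$ and $d_k=z_{k+1}-4z_k$. By induction $0\le4^ky-z_k\le2$. Hence $d_k\in\{0,\dots,8\}$ and $\sum_kd_k4^{-k-1}=y$.

The numbers $a$, $b$ and $1/\rho$ are $O(\mu)$, so computing $d_k$ requires only $O(k+\log\mu)$ bits of precision in $x$. Consider a machine that first writes down $a$, $b$ and $\lfloor\mu\rfloor$, and then runs a fixed program to find $d_k$. It has $s=O(\log\mu)$ states. For every $\eta>0$, its running time is at most $C_\eta2^{\eta k}\mu^\eta$, where $C_\eta$ does not depend on $a$ or $b$. Therefore $(2s\Theta)^c=\mu^{o(1)}\le\lfloor\mu\rfloor$ for large $b$, and Theorem~\ref{thm:mod} proves the claim.

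Fix such a pair $a,b$ and a graph $\mathcal H$ that realizes $\mu$. Let $V$ be its vertex set, and put $p=a-2$.

\subsection{The graph}

On the circle $\mathbb R/x\mathbb Z$, let $U_j$ be the unit arc $[j,j+1)$. The graph $\cG$ has two vertices $o,o'$, and vertices $(v,j)$ for $v\in V$ and $-1\le j\le p$. Write $v^-=(v,-1)$ and $v^+=(v,p)$. We specify $\cG$ by its interference sets:
\begin{align*}
\Int((v,j))&=\{(v,i): U_i\cap U_j=\emptyset\}\qquad(0\le j<p),\\
\Int(v^+)&=\{o\}\cup\{u^-:u\in\Int_{\mathcal H}(v)\},\\
\Int(o')&=\{o\}\cup\{u^-:u\in V\},\\
\Int(o)&=\Int(v^-)=\emptyset .
\end{align*}
The arcs $U_{-1}$ and $U_p$ overlap in length $\rho$. We will see that the signals of $v^-$ and $v^+$ must overlap by the same amount. These overlaps act as the messages of $\mathcal H$, and they have to fit in the length $x-2$ left by $o$ and $o'$.

\subsection{Converse}

Consider an index code for $\cG$ of rate at most $x$. Let the messages $M_i$ be independent and uniform, let $Z$ be the broadcast, and measure entropy in base $|\Sigma|$. Put $f(S)=H(Z\mid M_{\overline S})$. This function is monotone and submodular, with $f(\emptyset)=0$ and $f\le H(Z)\le x$. For $i\notin S$,
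\begin{equation}\label{eq:inc}
f(S\cup\{i\})-f(S)=1-H\bigl(M_i\mid Z,M_{\overline{S\cup\{i\}}}\bigr).
\end{equation}
In particular, this difference is $1$ whenever $S\subseteq\Int(i)$.

\begin{lemma}\label{lem:arc}
For every $v\in V$ we have $f(\{v^-,v^+\})\le2-\rho$.
\end{lemma}
\begin{proof}
For an arc $A$ put $F(A)=f(\{(v,i):U_i\subseteq A\})$. For $0\le j<p$, \eqref{eq:inc} gives $F(\overline{U_j})\le x-1$. For $j\ge1$, let $A_j$ be the half-open arc that runs forward from $j$ to $0$, and let $\lambda_j\in(0,x)$ be its length. We prove by induction that
\[
F(A_j)\le\lambda_j\qquad\text{whenever }1\le j\le p\text{ and }\lambda_j>1 .
\]
This holds for $A_1=\overline{U_0}$. For $j\ge2$ we have $\lambda_j\ne x-1$, because $x$ is irrational.

Suppose that $1<\lambda_j<x-1$. Then $A_{j-1}$ is the disjoint union of $U_{j-1}$ and $A_j$. By \eqref{eq:inc}, $F(A_j)+1\le F(A_{j-1})\le\lambda_j+1$.

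Suppose that $\lambda_j>x-1$. Then $\lambda_{j-1}<1$, so $j\ge3$, and $\lambda_{j-2}=\lambda_j+2-x>1$. The arc $A_j$ is the union of $\overline{U_{j-1}}$ and $A_{j-2}$, which overlap exactly in $U_{j-2}$. As the overlap has length $1$, every unit arc inside $A_j$ lies in one of the two parts. Both parts contain the arc of the vertex $(v,j-2)$, and $f$ equals $1$ on singletons. Submodularity gives
\[
F(A_j)\le F(\overline{U_{j-1}})+F(A_{j-2})-1\le(x-1)+\lambda_{j-2}-1=\lambda_j .
\]

Finally, $\lambda_p=bx-p=2-\rho>1$, and $A_p$ contains both $U_p$ and $U_{-1}$.
\end{proof}

Let $S=\Int(v^+)$. By \eqref{eq:inc}, submodularity and Lemma~\ref{lem:arc},
\[
f(S)+1\le f(S\cup\{v^-,v^+\})\le f(S\cup\{v^-\})+f(\{v^-,v^+\})-1\le f(S\cup\{v^-\})+1-\rho .
\]
Put $X_v=M_{v^-}$. Let $Z'$ consist of $Z$ and all messages other than $M_o$ and the $X_v$. By \eqref{eq:inc}, the last display says that
\[
H(X_v\mid X_{N_{\mathcal H}(v)},Z')\le1-\rho .
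\]
Apply Lemma~\ref{lem:bin} to $\mathcal H$ with $\theta_v=1-\rho$. With homogeneity and \eqref{eq:dual}, it gives
\[
H(X\mid Z')-(1-\rho)|V|\le\rho\,(|V|-\mu).
\]
That is, $|V|-H(X\mid Z')\ge\rho\mu=x-2$. On the other hand, \eqref{eq:inc} at $o'$ gives $f(\Int(o'))\le H(Z)-1$, and so
\[
|V|-H(X\mid Z')=f(\Int(o'))-f(\{o\})\le H(Z)-2 .
\]
Thus $H(Z)\ge x$. No code has rate below $x$, so $\beta(\cG)\ge x$.

\subsection{Code construction}

Fix $\F$, and take a rational $x'>x$ close to $x$. The arcs $U_i$ and $U_j$ are disjoint exactly when $(j-i)\bmod x$ lies in $[1,x-1]$. An endpoint of this interval occurs only for $j-i=\pm1$. So if $x'$ is close enough to $x$, disjoint arcs among $U_{-1},\dots,U_p$ remain disjoint on $\mathbb R/x'\mathbb Z$. On that circle, $U_{-1}$ and $U_p$ overlap in length $\rho'=a-bx'\in(0,\rho)$.

For a suitably divisible $\ell$, write
\[
\F^{x'\ell}=B\oplus B'\oplus C,\qquad\dim B=\dim B'=\ell,\quad\dim C=(x'-2)\ell .
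\]
Since $(x'-2)/\rho'>\mu=\beta_\F(\mathcal H)$, we can choose $\ell$ so that $C$ contains subspaces $C_v$, $v\in V$, of dimension $\rho'\ell$ that satisfy \eqref{eq:align} for $\mathcal H$. Choose $B_1\subseteq B$ and $B_1'\subseteq B'$ of dimension $(1-\rho')\ell$, and assign
\[
o\mapsto B,\qquad o'\mapsto B',\qquad v^-\mapsto B_1\oplus C_v,\qquad v^+\mapsto B'_1\oplus C_v .
\]
Condition \eqref{eq:align} holds at $o'$, whose interference lies in $B\oplus C$. It holds at $v^+$ by the choice of the spaces $C_v$. It is vacuous at $o$ and $v^-$.

It remains to treat the other vertices $(v,j)$. Cut $\mathbb R/x'\mathbb Z$ into $x'\ell$ equal pieces, one for each coordinate. Each $U_j$ becomes a coordinate subspace of dimension $\ell$, and it meets the sum of the subspaces of all arcs disjoint from it trivially. The subspaces of $U_{-1}$ and $U_p$ intersect in dimension $\rho'\ell$, as do those already assigned to $v^-$ and $v^+$. So for each $v$, some automorphism of $\F^{x'\ell}$ carries the first pair to the second. Assign to $(v,j)$ the image of the subspace of $U_j$ under this automorphism.

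Now \eqref{eq:align} holds at every vertex, so $\beta_\F(\cG)\le x'$. Letting $x'\to x$ shows that $\cG$ realizes $x$.\hfill$\square$

\appendix[Proof of Lemma~\ref{lem:bin}]

Let $m$ be a large multiple of the denominators of the joint law. Fix a sequence $\mathbf z$ of length $m$ whose empirical distribution is the law of $Z$. Let $\mathcal T$ be the set of tuples of sequences $\mathbf x=(\mathbf x_i)$ for which $(\mathbf x,\mathbf z)$ has the law of $(X,Z)$ as its empirical distribution. The standard bounds on conditional type classes give
\[
|\mathcal T|=q^{mH(X\mid Z)-o(m)}.
\]
They also show that, for each demand $i\leftarrow S$, at most $q^{m\theta_i}$ values of $\mathbf x_i$ occur in $\mathcal T$ together with a given $\mathbf x_S$.

Fix $\eta>0$. Independently for each $i$, choose a uniformly random set $B_i$ of $\lceil q^{m(r_i-\theta_i-\eta)}\rceil$ of the $q^{mr_i}$ possible values of $\mathbf x_i$. For large $m$ we have $|B_i|\le q^{m(r_i-\theta_i)}$. Call $\mathbf x\in\mathcal T$ \emph{good} if it lies in $\prod_iB_i$ and, for each demand $i\leftarrow S$, no element of $B_i$ other than $\mathbf x_i$ occurs in $\mathcal T$ together with $\mathbf x_S$. The good tuples satisfy every demand.

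A given $\mathbf x\in\mathcal T$ lies in $\prod_iB_i$ with probability at least $q^{-m\sum_i(\theta_i+\eta)}$. Conditioned on this event, any other fixed value lies in $B_i$ with probability
\[
\frac{|B_i|-1}{q^{mr_i}-1}\le2q^{-m(\theta_i+\eta)} .
\]
By a union bound over these values and the demands, $\mathbf x$ is then good with probability at least $1/2$ for large $m$. So some choice of the sets $B_i$ gives at least $\frac12|\mathcal T|\,q^{-m\sum_i(\theta_i+\eta)}$ good tuples. They form a storage code with sizes $r-\theta$ at scale $q^m$. Letting $m\to\infty$ and then $\eta\to0$ proves the lemma.\hfill$\square$

\end{document}
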